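# The Optimal Degree of Concavity for Sparse Estimation via Non-convex Regularized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex regularizers can estimate an $s$-sparse vector from $O(s)$ samples when they are close enough to the $\ell_0$-norm. We ask how close they should be. We consider $n\times p$ Gaussian designs with $n\asymp s\ll p$ and amplitudes that exceed the noise by powers of $p/n$. For a general family of concave regularizers, we find the exact sampling threshold of the global solutions. The log-sum penalty with concavity parameter $\gamma=n/p$ attains the limit of all estimators for every amplitude profile. Up to asymptotic equivalence, no other regularizer in the family does. Moving further towards the $\ell_0$-norm can hurt: the $\ell_0$-norm, MCP and SCAD need up to $1.298\ldots$ times as many samples. When $n/s$ tends to a limit above 2, the choice $\gamma=n/p$ also gives the best possible error exponent uniformly over all sparse vectors.

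## 1. Introduction

A linear model with more parameters than samples can be estimated only with the help of some structure, most often sparsity. Sparsity is commonly imposed by adding a regularizer to the least squares loss. Besides the $\ell_1$-norm, the usual choices are the $\ell_0$-norm, the $\ell_q$-norm, SCAD [8], MCP [20], the Geman penalty (GP) and the log-sum penalty (LSP) [4]. The last four have a parameter $\gamma$ that sets their degree of concavity.

The appeal of concavity is a smaller sampling size. With a Gaussian design, $\ell_1$-minimization needs about $2s\log(p/n)$ samples [7]. Chartrand and Staneva [5] showed that the logarithmic term shrinks with $q$ for the $\ell_q$-norm. Building on Zhang and Zhang [21], Pan and Zhang [14] gave sparse eigenvalue (SE) conditions that become weaker as $\gamma\to0$. By their Corollary 1, slightly more than $2s$ samples suffice for *some* $\gamma>0$. Pan, Hou and Zhang [13] made this explicit for LSP and Gaussian designs, with $n=24s+8$ and $\gamma$ of order $(Cp\log p/s)^{-2s}$.

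These conditions are only sufficient, and they treat the $\ell_0$-norm as the ideal to be approached. They leave two questions.

1. How small does $\gamma$ really have to be?
2. Is a smaller $\gamma$ always better, if computation is free?

Exact phase transitions for non-convex regularizers have mostly been studied when $s$, $n$ and $p$ are all proportional, through message passing and replica calculations [11, 22]. Information-theoretic work [10, 17, 19] gives limits for unrestricted decoders, but does not rank regularizers. We answer both questions rigorously when $n\asymp s\ll p$, the regime where the relaxed SE conditions matter most. Our contributions are as follows.

- We give the exact sampling threshold of the global solutions as a function of the regularizer and the amplitudes. Above it, approximate global solutions are accurate too.
- We prove that LSP with $\gamma=n/p$ matches the threshold of all estimators for every amplitude profile, and that this property characterizes it. We also find the exact worst-case loss of the $\ell_0$-norm.
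- For estimation uniformly over all $s$-sparse vectors, we find the best possible error exponent. LSP with $\gamma=(n/p)^g$ attains it if and only if $g\ge1$.

**Notation.** For an index set $\mathcal T$, $\bar{\mathcal T}$ is its complement, and $\theta_{\mathcal T}$ and $X_{\mathcal T}$ are the corresponding components and columns. The Euclidean norm is $\|\cdot\|$. The positive constants $c,C$ may change from line to line and do not depend on $n,p,s,\sigma$. "W.h.p." means with probability tending to one.

## 2. Preliminaries

Let $y=X\theta^*+\xi$, where $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries and $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. The true parameter $\theta^*$ is deterministic, with support $\mathcal S$ of size $s$. The regularized regression minimizes
$$\mathcal F(\theta)=\frac{\|y-X\theta\|^2}{2n}+\mathcal R(\theta),\qquad \mathcal R(\theta)=\sum_{i=1}^p r(|\theta_i|).$$
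As in [14, 21], $\tilde\theta$ is a *$(\theta^*,\mu)$-approximate global (AG) solution* if $\mathcal F(\tilde\theta)\le\mathcal F(\theta^*)+\mu$.

Put $L=\log(p/n)$. All limits are taken with
$$s\to\infty,\qquad n/s\to\tau\in(1,\infty),\qquad L/\log\log s\to\infty. \tag{1}$$
The last condition holds, for instance, if $s\le p^{1-c}$. We measure amplitudes on the scale
$$a(h)=\frac{\sigma}{\sqrt n}\Big(\frac pn\Big)^h,$$
and call $h$ the *height* of a component of magnitude $a(h)$.

**Definition 1 (Amplitude Profile).** The parameter $\theta^*$ has profile $\pi$ if the heights of its non-zero components lie in a fixed interval $[h_-,h_+]\subset(0,\infty)$ and their empirical distribution converges weakly to $\pi$. We write $\Pi(H)=\pi((0,H])$.

The basis function $r$ may depend on $n,p,\sigma$. We make three assumptions.

1. $r(0)=0$, and $r$ is non-decreasing and concave on $[0,\infty)$. A jump at zero is allowed.
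2. There is a weight $w$ with $w/a(0)^2\to\infty$ and $\log(w/a(0)^2)=o(L)$.
3. For each $h>0$, $r(a(h))/w\to\phi(h)$, where $\phi$ is positive and continuous.

We call $\phi$ the *profile of the regularizer*. By monotonicity the convergence is locally uniform, so changing a magnitude by a factor $e^{o(L)}$ does not change its limiting cost.

Table 1 gives examples. In it, $\lambda/a(0)\to\infty$ and $\lambda=a(0)e^{o(L)}$. This covers the usual choice $\lambda\asymp\sigma\sqrt{\log p/n}$.

**Table 1.** Regularizers and their profiles.

| Name | $r(u)$ | $w$ | $\phi(h)$ |
|---|---|---|---|
| $\ell_0$-norm | $\lambda^2I_{\{u>0\}}$ | $\lambda^2$ | $1$ |
| SCAD, MCP, GP with fixed $\gamma$ | $\lambda^2r_0(u/\lambda)$, $r_0$ bounded | $r(\infty)$ | $1$ |
| $\ell_q$-norm, $q=\beta/L$ | $\lambda^2(u/\lambda)^q$ | $\lambda^2$ | $e^{\beta h}$ |
| LSP, $\gamma=(n/p)^{g+o(1)}$, $g\ge0$ | $\lambda^2\log(1+u/(\lambda\gamma))$ | $\lambda^2L$ | $g+h$ |

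The next definition describes the cheapest way of fitting a vector with irrelevant columns.

**Definition 2 (Cascade).** A cascade of height $H$ is a finite sequence $H=H_0>H_1>\dots>H_J=0$. Its masses $k_1,\dots,k_J$ solve the triangular system
$$\sum_{j\le l}k_j(1+H_{j-1}-H_l)=H-H_l,\qquad l=1,\dots,J. \tag{2}$$
Its cost is $\sum_jk_j\phi(H_{j-1})$. We write $\Lambda(H)$ for the infimum of the cost over all cascades of height $H$.

Let $\delta_j=H_{j-1}-H_j$ and $K_l=k_1+\dots+k_l$. Subtracting consecutive equations in (2) gives
$$1-K_l=\prod_{j\le l}(1+\delta_j)^{-1},\qquad k_l=\delta_l(1-K_l). \tag{3}$$
In particular, $K_l\ge(H-H_l)/(1+H-H_l)$. Taking the first $l$ with $H_l\le x$, we get
$$\Lambda(H)\ge\phi(x)\,x/(1+x)\qquad\text{for }H\ge2x>0. \tag{4}$$

## 3. Sampling Thresholds of Global Solutions

Define
$$\tau^*(\phi,\pi)=\sup_{H>0}\Big\{1-\Pi(H)+\frac1{\Lambda(H)}\int_{(0,H]}\phi\,d\pi\Big\}. \tag{5}$$

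**Theorem 1 (Sampling Threshold).** Let $\theta^*$ have profile $\pi$, let $r$ have profile $\phi$, and let $0\le\mu=o(sw)$.

1. If $\tau>\tau^*(\phi,\pi)$, then for each $\epsilon>0$, w.h.p. every $(\theta^*,\mu)$-AG solution satisfies $\|\tilde\theta-\theta^*\|\le\sigma(p/n)^\epsilon$.
2. If $\tau<\tau^*(\phi,\pi)$, then for each $h<h_-$, w.h.p. every $\tilde\theta$ with $\mathcal F(\tilde\theta)\le\inf\mathcal F+\mu$ satisfies $\|\tilde\theta-\theta^*\|>\sigma(p/n)^h$.

Both parts cover the global solutions. Least squares on the true support has error of order $\sigma$, so part 1 gives the oracle error up to a factor $(p/n)^{o(1)}$. The threshold is explicit in the main examples.

**Corollary 1.** Theorem 1 holds with the following values of $\Lambda(H)$.

- For the $\ell_0$-norm, SCAD, MCP and GP, it is $H/(1+H)$. Thus $\tau^*(1,\pi)=1+\sup_H\Pi(H)/H$.
- For LSP with $g\le1$, it is $H-(1-g)(1-e^{-H})$.
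- For LSP with $g\ge1$, it is $H(g+H)/(1+H)$.
- For the $\ell_q$-norm with $\beta\ge1$, it is $(e^{\beta H}-e^{-H})/(1+\beta)$.

**Example for Corollary 1.** If all non-zero components have height $h$, the threshold of LSP is
$$\frac{g+h}{h-(1-g)(1-e^{-h})}\quad(g\le1),\qquad 1+\frac1h\quad(g\ge1).$$
So even a constant $\gamma$ needs only $O(s)$ samples. Nothing more is gained below $\gamma=n/p$.

We next compare (5) with arbitrary estimators. Let
$$\tau_{\rm opt}(\pi)=\sup_{H>0}\Big\{1-\Pi(H)+\frac1H\int_{(0,H]}(1+h)\,d\pi(h)\Big\}. \tag{6}$$
Form a random parameter $\vartheta$ by multiplying the $s$ magnitudes of $\theta^*$ by independent uniform variables on $[1,2]$ and placing them at uniformly random distinct positions. Every realization has profile $\pi$.

**Theorem 2 (Limit of All Estimators).** If $\tau<\tau_{\rm opt}(\pi)$, there is $\epsilon>0$ such that every estimator $\hat\theta$ based on $X$ and $X\vartheta+\xi$ satisfies $\|\hat\theta-\vartheta\|>\sigma(p/n)^\epsilon$ w.h.p. The estimator may know $\sigma$ and the law of $\vartheta$.

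**Theorem 3 (The Optimal Regularizer).** We always have $\tau^*(\phi,\pi)\ge\tau_{\rm opt}(\pi)$. Moreover:

1. For LSP with $\gamma=n/p$, equality holds for every $\pi$.
2. If $\phi$ is not a constant multiple of $1+h$, the inequality is strict for some $\pi$ with at most two atoms.
3. For the $\ell_0$-norm, SCAD, MCP and GP,
$$\sup_\pi\frac{\tau^*(1,\pi)}{\tau_{\rm opt}(\pi)}=\max_{H>0}\Big(1+\frac1H\Big)(1-e^{-H})=1.298\ldots$$

The optimal $\gamma$ depends only on the size of $X$. It requires no knowledge of $s$ or of the amplitudes.

## 4. Discussion on Theorems 1 and 3

### 4.1. The meaning of the threshold

A false solution can keep the true components above height $H$ and discard the others. This leaves $n-s(1-\Pi(H))$ dimensions, in which it must fit a residual of height $H$ with irrelevant columns. The cheapest fit costs $w\Lambda(H)$ per dimension. Eqn. (5) compares this with the cost of the discarded components.

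Eqn. (2) is a balance of entropies. At resolution $a(x)$, a coefficient of height $h$ carries $L$ nats in its position and $(h-x)L$ nats in its value. Each dimension of the residual requires $(H-x)L$ nats. Similar balances across scales appear in sparse superposition codes [3].

### 4.2. Why $\gamma=n/p$

For $\gamma=n/p$ and $u\gg\lambda$,
$$r(u)/\lambda^2\approx\log(p/n)+\log(u/\lambda).$$
This is the length of a code for the position and value of a coefficient, and under it all cascades of the same height cost the same. A larger $\gamma$ undercharges positions, which favors many small false coefficients. A smaller $\gamma$ undercharges precision, which favors fewer large ones.

The link between code lengths and logarithmic penalties is known [15], and it belongs to the minimum description length principle [16]. Theorem 3 shows that this one weighting of position against precision is both sufficient and necessary for the optimal sampling size.

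### 4.3. Comparison with information-theoretic conditions

For binary parameters, the threshold of Reeves, Xu and Zadik [17] reads $\tau=1/h$ on our scale. Eqn. (6) gives $1+1/h$, since the values are unknown as well. Jin, Kim and Rao [10] found an amplitude-dependent threshold for support recovery with fixed $s$, through a multiple access channel. The proof of Theorem 2 uses the standard idea behind such bounds, which is to reveal the strong components.

### 4.4. Scope

The theorems concern the objective function. They do not provide an efficient algorithm that reaches $\tau^*$. The comparison between regularizers assumes tuning at the noise scale, as in assumption 2. Uniqueness refers to the profile $\phi$, which ignores the shape of $r$ at and below that scale.

## 5. Uniform Sparse Estimation

SE conditions give guarantees for all sparse parameters at once. We now consider this stronger requirement. Call $(\theta^*,\xi)$ *admissible* if $\|\theta^*\|_0\le s$ and $\|\xi\|\le2\sigma\sqrt n$. Both may depend on $X$, and the amplitudes are unrestricted.

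**Theorem 4 (Uniform Parameter Estimation).** Let $\tau>2$, $H^*=2/(\tau-2)$, $\epsilon>0$ and $0\le\mu=o(sw)$. Consider LSP as in Table 1. Each of the following holds w.h.p. over $X$.

1. If $g\ge1$, then for every admissible pair, every $(\theta^*,\mu)$-AG solution has error at most $\sigma(p/n)^{H^*+\epsilon}$.
2. Every estimator has error at least $\sigma(p/n)^{H^*-\epsilon}$ for some admissible pair.
3. If $g<1$, then for some admissible pair every global solution has error at least $\sigma(p/n)^{H^*+c}$, where $c=c(g,\tau)>0$.

Thus, for Gaussian designs, the unspecified $\gamma$ of [14] and the exponentially small $\gamma$ of [13] can be replaced by $n/p$, with the optimal error exponent. No lower bound on the non-zero components and no stationarity condition is needed.

## 6. Numerical Examples

Table 2 evaluates (5) for three profiles. Its entries are limits as $L\to\infty$ and are not simulations. In the last column the threshold rises on both sides of $\gamma=n/p$.

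**Table 2.** Critical values of $n/s$.

| Regularizer | All at height 1 | All at height 2 | $1/3$ at height 1, $2/3$ at height 2 |
|---|---|---|---|
| LSP, constant $\gamma$ | 2.718 | 1.762 | 1.573 |
| LSP, $\gamma=(n/p)^{1/2}$ | 2.193 | 1.595 | 1.398 |
| **LSP, $\gamma=n/p$** | **2** | **1.5** | **1.333** |
| LSP, $\gamma=(n/p)^2$ | 2 | 1.5 | 1.375 |
| $\ell_0$-norm, SCAD, MCP, GP | 2 | 1.5 | 1.5 |
| $\ell_q$-norm, $q=1/L$ | 2.313 | 2.037 | 1.608 |

## 7. Conclusion

With $O(s)$ Gaussian samples there is an optimal degree of concavity, and it lies strictly between the $\ell_1$-norm and the $\ell_0$-norm. LSP with $\gamma=n/p$ attains the optimal sampling threshold for every amplitude profile, as well as the optimal uniform error exponent.

## 8. Technical Proofs

We use the following standard facts. Let $Z\sim\mathcal N(0,I_d)$. Bounding its density gives, for any $v$,
$$\mathbb P(\|Z+v\|\le x\sqrt d)\le(Cx)^d,\qquad \mathbb P(\|Z\|<x\sqrt d)\ge(cx)^d\quad(0<x\le1). \tag{7}$$
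By Anderson's inequality [2], $\mathbb P(\|Z+v\|<x)$ is largest at $v=0$. The singular values of a standard Gaussian $d\times t$ matrix with $t\le d$ lie within $\sqrt t+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ [6].

We also use the spread lemma [1, 9], in the form of [12, Theorem 1.2].

**Spread Lemma.** Let $\mathbf A$ be a random subset of a finite set, of size at most $t$, where $t\ge2$. Suppose $\mathbb P(I\subseteq\mathbf A)\le R^{-|I|}$ for every $I$, with $R>1$. Select each element independently with probability at least $C_0(\log t)/R$, where $C_0$ is universal. Then, with probability at least $0.9$, the selected set contains a set in the support of $\mathbf A$.

We begin with five lemmas.

**Lemma 1.** W.h.p. the following hold.

1. $\|Xz\|\le C\sqrt{nL}\,(\|z\|+\|z\|_1/\sqrt s)$ for all $z$.
2. $\|Xz\|\ge e^{-CL}\sqrt n\,\|z\|$ whenever $\|z\|_0\le(n+s)/2$.

**Proof.** A union bound over $\binom pn\le e^{n(L+1)}$ submatrices gives $\|Xz\|\le C\sqrt{nL}\|z\|$ for $n$-sparse $z$. Sorting a general $z$ by magnitude into blocks of size $s$ gives part 1.

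For part 2, let $t=\lfloor(n+s)/2\rfloor$ and take a $\rho$-net of the unit sphere on each support of size $t$. If a $t$-sparse unit vector has $\|Xz\|\le\rho\sqrt n$, then a net point has $\|Xz'\|\le C\rho\sqrt{nL}$. By (7), the probability of this is at most $\binom pt(3/\rho)^t(C\rho\sqrt L)^n$. Since $n-t\ge cs$, this tends to zero for $\rho=e^{-C'L}$ with $C'$ large. ∎

**Lemma 2.**

1. For every $\theta$ and $u>0$, $\sum_i\min(|\theta_i|,u)\le u\mathcal R(\theta)/r(u)$.
2. Suppose $|\mathcal A|\le s$ and the heights of $\theta^*_{\mathcal A}$ lie in a fixed interval $[h,h'']$, where $h>0$. If $\|\theta-\theta^*\|\le C\sqrt s\,a(h')$ for a fixed $h'<h$, then $\mathcal R(\theta_{\mathcal A})\ge\mathcal R(\theta^*_{\mathcal A})-o(sw)$.

**Proof.** Concavity and monotonicity give $r(x)\ge r(u)\min(x/u,1)$, which is part 1. In part 2, all but $o(s)$ indices of $\mathcal A$ satisfy $|\theta_i|\ge|\theta_i^*|/2$. Each of these loses $o(w)$, and each other index loses $O(w)$. ∎

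**Lemma 3.** Let $\eta>0$, and suppose $x_1,\dots,x_M\ge0$ satisfy
$$D_i:=\sum_{j>i}x_j\big(1+(j-i)\eta\big)-(M-i)\eta\ge0,\qquad0\le i<M.$$
Then $\sum_jx_j\phi(j\eta)\ge\Lambda(M\eta)$.

**Proof.** The minimum of this linear program is attained at a vertex. If the vertex has $J$ positive coordinates, at least $J$ of the $D_i$ vanish. The constraint $D_{M-1}\ge0$ forces $x_M>0$. Put $D_M=0$.

Suppose $D_i=x_i=0$ for some $0<i<M$. Let $j$ be the least index above $i$ with $x_j>0$. On $\{i-1,\dots,j-1\}$, $D$ agrees with an affine function whose value at $j$ is $D_j+x_j>0$. This function vanishes at $i$, so $D_{i-1}<0$, a contradiction.

Thus the vanishing constraints have indices in $\{0\}\cup\{i<M:x_i>0\}$. This set has $J$ elements, so all of these constraints vanish. They are the equations (2) for the cascade whose positive levels are the $j\eta$ with $x_j>0$. ∎

The next lemma shows that a false fit cannot be much cheaper than a cascade.

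**Lemma 4.** Fix $B,\eta>0$ and an integer $M\ge4$, and put $H=M\eta$. Let $\theta^*$ be deterministic and $s$-sparse, possibly zero. Let $\mathcal A=\{i:|\theta_i^*|>a(H)\}$, and suppose $|\mathcal A|/s\to m$. W.h.p., every $\theta$ with
$$\mathcal R(\theta)\le Bsw,\qquad\|X(\theta-\theta^*)\|^2\le Bnsw,\qquad a(H-2\eta)\le\frac{\|\theta-\theta^*\|}{\sqrt s}\le a(H)$$
satisfies
$$\mathcal R(\theta_{\bar{\mathcal A}})\ge sw\big[(\tau-m)\Lambda(H)-4\tau\eta\,\phi(H)-o(1)\big].$$

**Proof.** Write $u_j=a(j\eta)$. Define
$$\mathcal T_j=\{i\notin\mathcal A:u_j<|\theta_i|\le u_{j+1}\}\quad(1\le j\le M-2),\qquad\mathcal T_{M-1}=\{i\notin\mathcal A:|\theta_i|>u_{M-1}\}.$$
The numbers $x_j=|\mathcal T_j|/s$ are bounded, because $\mathcal R(\theta)\le Bsw$.

Fix $1\le l\le M-3$ and construct $\theta'$ as follows. On $\mathcal A$, round $\theta_i-\theta_i^*$ towards zero to a multiple of $u_l$. On $\bigcup_{j\ge l}\mathcal T_j$, round $\theta_i$ in the same way. Set the other components to zero.

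Then $\|\theta-\theta'\|_\infty\le u_l$, and Lemma 2 gives $\|\theta-\theta'\|_1\le Csu_l$. Hence $\|\theta-\theta'\|\le C\sqrt s\,u_l$. By Lemma 1 and $w\le u_1^2$,
$$\|X(\theta'-\theta^*)\|\le Cs\sqrt L\,u_l,\qquad\|\theta'-\theta^*\|\ge\sqrt s\,u_{M-2}/2.$$
By (7), a fixed $\theta'$ satisfies these inequalities with probability at most
$$\exp\{-sL[\tau(M-2-l)\eta-o(1)]\}.$$

We count the possible $\theta'$ for given sizes $|\mathcal T_j|$. There are at most $e^{|\mathcal T_j|L+O(s)}$ choices of $\mathcal T_j$. By a volume comparison, for $t\le Cs$ and $\rho\ge1$ a ball of radius $C\rho\sqrt s$ contains at most $e^{O(s)}\rho^t$ points of $\mathbb Z^t$. We apply this with $\rho=u_{j+1}/u_l$ on $\mathcal T_j$ and with $\rho=u_M/u_l$ on $\mathcal A$. For $\mathcal T_{M-1}$ it applies because $\|\theta_{\bar{\mathcal A}}\|\le2\sqrt s\,u_M$. The count is at most
$$\exp\Big\{sL\Big[\sum_{j=l}^{M-1}x_j\big(1+(j+1-l)\eta\big)+m(M-l)\eta+o(1)\Big]\Big\}.$$

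There are polynomially many choices of the sizes. A union bound therefore shows that w.h.p., for all $\theta$ and $l$ as above,
$$\sum_{j=l}^{M-1}x_j\big(1+(j+1-l)\eta\big)\ge\tau(M-2-l)\eta-m(M-l)\eta-\eta\ge(\tau-m)(M+1-l)\eta-4\tau\eta.$$
The outer inequality is trivial for $M-2\le l\le M$. So, with $x_M=4\tau\eta$, the vector $x/(\tau-m)$ satisfies the hypothesis of Lemma 3. The claim follows because $\mathcal R(\theta_{\bar{\mathcal A}})\ge s\sum_{j<M}x_jr(u_j)$. ∎

Conversely, every cascade is realized by the columns of a Gaussian matrix.

**Lemma 5.** Let $d/s$ tend to a positive limit. Fix a cascade and $\zeta>0$ with $(1+\zeta)K_J<1$. Put $t_j=\lceil(1+\zeta)k_jd\rceil$ and $\alpha_j=e^{H_{j-1}L}$. Let $G$ be a standard Gaussian matrix with $d$ rows and at least $p/10$ columns. W.h.p. there is a vector $b$ with $\|Gb\|<s$ that has $t_j$ entries in $[\alpha_j,2\alpha_j]$ for each $j$, and no other non-zero entries.

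**Proof.** Let $t=\sum t_j$, so that $t\le(1-c)d$. Split $\{1,\dots,t\}$ into blocks $\mathcal T_j$ of sizes $t_j$, and let $\mathcal B=\prod_j[\alpha_j,2\alpha_j]^{\mathcal T_j}$. Call $W\in\mathbb R^{d\times t}$ *good* if $\|Wb\|<s$ for some $b\in\mathcal B$. The good matrices form an open set.

*Step 1: a distribution on good matrices.* Draw $b$ uniformly from $\mathcal B$, and then a Gaussian $W$ conditioned on $\|Wb\|<s$. By (7), the conditioning event has probability $P_b\ge(c/\alpha_1)^d$.

Let $\mathcal E$ be the event that $\|Wz\|\ge c\sqrt s\|z\|$ for all $z$ in some hyperplane. The conditioning leaves $W$ standard Gaussian on $b^\perp$, so $\mathcal E$ holds w.h.p. for small $c$. Condition on $\mathcal E$ as well. The resulting law has a density $f$ with respect to Gaussian measure, and
$$f(W)\le2\,I_{\mathcal E}(W)\,\mathbb E_b\big[I_{\{\|Wb\|<s\}}/P_b\big].$$

*Step 2: marginal densities.* For a non-empty $\mathcal I\subseteq\{1,\dots,t\}$, let $f_{\mathcal I}$ be the density of $W_{\mathcal I}$ with respect to Gaussian measure. We show that for large $s$,
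$$f_{\mathcal I}\le Q^{|\mathcal I|},\qquad Q=e^{L/(1+\zeta/4)}. \tag{8}$$
Call block $j$ *full* if $|\mathcal I\cap\mathcal T_j|\ge(1+\zeta/2)k_jd$. A block that is not full has at least $cs$ indices outside $\mathcal I$. Let $l$ be the largest number such that blocks $1,\dots,l$ are full.

Case 1: $l=0$. Given $W_{\mathcal I}$ and $b$, the vector $Wb$ is a shift of $\|b_{\bar{\mathcal I}}\|Z$. Anderson's inequality and a change of scale give
$$\frac{\mathbb P(\|Wb\|<s\mid W_{\mathcal I})}{P_b}\le\Big(\frac{\|b\|}{\|b_{\bar{\mathcal I}}\|}\Big)^d\le\Big(1+\frac{4|\mathcal I|}{cs}\Big)^{d/2}\le e^{C|\mathcal I|}.$$
This proves (8), since $L\to\infty$.

Case 2: $l\ge1$. Let $\mathcal U=\mathcal T_1\cup\dots\cup\mathcal T_l$ and $\mathcal I'=\mathcal I\cup\mathcal U$. It suffices to bound $f_{\mathcal I'}$, so fix $W_{\mathcal I'}$. We may assume that $\|W_{\mathcal U}z\|\ge c\sqrt s\|z\|$ on a hyperplane $V\subset\mathbb R^{\mathcal U}$, since otherwise $\mathcal E$ is impossible. Let $Y=W_{\mathcal U}V$, which has dimension $|\mathcal U|-1$.

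Write $Wb=W_{\mathcal I'}b_{\mathcal I'}+\|b_{\bar{\mathcal I}'}\|Z$, with $b$ uniform and $Z$ independent of it. If $\|Wb\|<s$, its projections on $Y$ and $Y^\perp$ both have norm below $s$.

Given $Z$ and $b_{\bar{\mathcal U}}$, the first condition confines $b_{\mathcal U}$ to a ball of radius $C\sqrt s$ in each translate of $V$. The box has diameter at most $C\sqrt s\,\alpha_1$. So this condition has probability at most $e^{O(s+L)}\prod_{j\le l}\alpha_j^{-t_j}$.

Given $b$ and the projection of $Z$ on $Y$, the second condition has probability at most $(Ce^{-H_lL})^{d-|\mathcal U|+1}$. For $l<J$ this follows from (7) and $\|b_{\bar{\mathcal I}'}\|\ge c\sqrt s\,e^{H_lL}$. For $l=J$ it is trivial.

Multiplying these bounds and dividing by $(c/\alpha_1)^d$, we obtain
$$\log f_{\mathcal I'}\le L\Big[d(H_0-H_l)-\sum_{j\le l}t_j(H_{j-1}-H_l)\Big]+O(s+L).$$
By (2) and $t_j\ge k_jd$, the bracket is at most $dK_l\le|\mathcal I|/(1+\zeta/2)$. Since $|\mathcal I|\ge cs$, the error term is $o(|\mathcal I|L)$. This proves (8).

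*Step 3: the spread lemma.* For fixed $s$, cut $\mathbb R^d$ by a quantile grid into $N$ cells of equal Gaussian measure. Draw $W$ with density $f$. As $N\to\infty$, with probability tending to one its columns lie in distinct cells whose product contains only good matrices. Take $N$ large and condition on this event. By (8), the resulting set of $t$ cells contains any given $i\ge1$ cells with probability at most $2(tQ/N)^i$. The spread lemma therefore applies with $R=N/(2tQ)$.

A Poisson number of Gaussian columns with mean $\nu=4C_0tQ\log t$ occupies the cells independently, each with probability at least $\nu/(2N)=C_0(\log t)/R$. These columns contain a good matrix with probability at least $0.9$. Hence $\lceil2\nu\rceil$ columns do so with probability at least $0.8$. By (1), $\nu=o(p)$. So $G$ contains a growing number of disjoint batches of this size, and w.h.p. one succeeds. ∎

### 8.1. Proof of Theorem 1

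*Part 1.* Let $\Delta=\tilde\theta-\theta^*$. W.h.p. $\|\xi\|^2/n\le4\sigma^2=o(sw)$. The AG property then gives
$$\mathcal R(\tilde\theta)\le\mathcal R(\theta^*)+o(sw),\qquad\|X\Delta\|^2\le Cnsw. \tag{9}$$

We first bound $\Delta$ crudely. By (9), at most $(1+o(1))s$ components of $\tilde\theta$ exceed $a(h_+)$ in magnitude. Let $z$ consist of the other components. Lemma 2 gives $\|z\|_1\le Cs\,a(h_+)$, and so $\|z\|\le C\sqrt s\,a(h_+)$. Part 1 of Lemma 1 and (9) give $\|X(\tilde\theta-z)\|\le Cs\sqrt L\,a(h_+)$. Part 2 of Lemma 1 then yields $\|\Delta\|\le\sqrt s\,a(\bar H)$ for a constant $\bar H$.

Choose $\eta<\min(\epsilon/4,1)$ such that no multiple of $\eta$ is an atom of $\pi$. Suppose $\|\Delta\|>\sigma e^{\epsilon L}$. Then, for one of finitely many values $H=M\eta\in[\epsilon,\bar H+2]$,
$$a(H-2\eta)<\|\Delta\|/\sqrt s\le a(H-\eta).$$
Let $\mathcal A$ be as in Lemma 4, so that $m=1-\Pi(H)$. By (5),
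$$\mathcal R(\theta^*_{\bar{\mathcal A}})\le sw[(\tau^*-m)\Lambda(H)+o(1)].$$
Applying Lemma 2 on $\mathcal A$ and Lemma 4 on its complement, we get
$$\mathcal R(\tilde\theta)-\mathcal R(\theta^*)\ge sw\big[(\tau-\tau^*)\Lambda(H)-4\tau\eta\,\phi(\bar H+2)-o(1)\big].$$
By (4), the bracket is bounded away from zero when $\eta$ is small enough. This contradicts (9).

*Part 2.* By (5), there are a cascade of some height $H$ and a small $\zeta>0$ such that, with $m=1-\Pi(H)$,
$$(1+\zeta)(\tau-m)\sum_jk_j\phi(H_{j-1})<\int_{(0,H]}\phi\,d\pi. \tag{10}$$
Raising $H_0$ slightly preserves (10), so we may assume that $H$ is not an atom. Let $\mathcal A=\{i:|\theta_i^*|>a(H)\}$. Let $P$ be the projection onto the orthogonal complement of the columns of $X_{\mathcal A}$, and put $v=Py$. W.h.p.,
$$\|v\|\le\|y-X_{\mathcal A}\theta^*_{\mathcal A}\|\le Cs\,a(H).$$

Condition on $X_{\mathcal S}$ and $\xi$. Choose an orthonormal basis of the range of $P$ that starts with $v/\|v\|$. In this basis $PX_{\bar{\mathcal S}}$ is standard Gaussian. Let $z^T$ be its first row and $G$ its other $d=n-|\mathcal A|-1$ rows. W.h.p. at least $p/10$ columns have $z_i\ge1$. Apply Lemma 5 to these columns of $G$ to obtain $b$.

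Define $\theta^0$ by
$$\theta^0_{\bar{\mathcal S}}=\frac{\|v\|}{z^Tb}\,b,\qquad\theta^0_{\mathcal S\setminus\mathcal A}=0,$$
with $\theta^0_{\mathcal A}$ chosen by least squares. Since $z^Tb\ge t_1e^{HL}$, the factor $\|v\|/z^Tb$ is at most $Ca(0)$. The first coordinate of $v$ is fitted exactly, so $\|y-X\theta^0\|\le Cs\,a(0)$ and the loss is $o(sw)$. Also, $\mathcal R(\theta^0_{\bar{\mathcal S}})/(sw)$ is at most the left side of (10) plus $o(1)$.

It remains to bound the cost on $\mathcal A$. Put $f=\theta^0_{\mathcal A}-\theta^*_{\mathcal A}$. W.h.p. the least singular value of $X_{\mathcal A}$ is at least $c\sqrt n$, so Lemma 1 gives $\|f\|\le C\sqrt{sL}\,a(H)$. Let $u=La(H)$. If $|f_i|\le u$, then $|\theta_i^0|\le(1+L)|\theta_i^*|$, and the cost rises by $o(w)$. Otherwise, by concavity, it rises by at most $r(|f_i|)\le r(u)f_i^2/u^2$. These latter terms sum to $O(sw/L)$.

By (10), we conclude that $\mathcal F(\theta^0)\le\mathcal R(\theta^*)-csw$. On the other hand, Lemma 2 gives $\mathcal F(\theta)\ge\mathcal R(\theta^*)-o(sw)$ whenever $\|\theta-\theta^*\|\le\sigma e^{hL}$. ∎

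### 8.2. Proof of Corollary 1

By (3), the total mass of a cascade satisfies $H/(1+H)\le K_J<1-e^{-H}$. One step attains the lower bound, and the upper bound is approached as the mesh tends to zero. For $\phi=1$ the cost is $K_J$. For $\phi=g+h$, Eqn. (2) with $l=J$ shows that the cost is
$$H+(g-1)K_J. \tag{11}$$
This gives the first three formulas.

Now insert a new level $H_{j-1}-x$, where $0<x<\delta_j$. By (3), all later masses decrease, and the cost of step $j$ changes by
$$\frac{(1-K_{j-1})(\delta_j-x)}{1+x}\Big[\frac{\phi(H_{j-1}-x)}{1+\delta_j-x}-\frac{\phi(H_{j-1})}{1+\delta_j}\Big]. \tag{12}$$
For $\phi=e^{\beta h}$ with $\beta\ge1$ this is non-positive, since $e^{-\beta x}\le1/(1+x)\le1-x/(1+\delta_j)$. Thus refinement lowers the cost, and $\Lambda(H)$ is the limit $\int_0^He^{\beta h}e^{h-H}\,dh$. ∎

### 8.3. Proof of Theorem 2

Choose $H$, not an atom of $\pi$, such that
$$\tau H<E:=(1-\Pi(H))H+\int_{(0,H]}(1+h)\,d\pi.$$
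Fix $\epsilon>0$ with $2\epsilon<\min(h_-,H,E-\tau H)$.

For each component with $|\theta_i^*|>a(H)$, divide $[|\theta_i^*|,2|\theta_i^*|]$ into equal intervals of length between $a(H)/2$ and $a(H)$. Reveal its position in $\vartheta$ and the interval containing its value. We condition on this information and subtract the left endpoints. What remains is a parameter $\vartheta'$ with entries at most $2a(H)$, and data $y'=X\vartheta'+\xi$.

W.h.p. $\|y'\|^2\le Cn\sigma^2e^{2HL}$. On this event, the density of $y'$ given $(X,\vartheta')$ is at most $e^{nHL+Cn}$ times the density of $\mathcal N(0,\sigma^2e^{2HL}I_n)$. Under the latter law the data are independent of $\vartheta'$. Hence the probability of an error at most $\sigma e^{\epsilon L}$ is bounded by
$$o(1)+e^{nHL+Cn}\sup_z\mathbb P(\|\vartheta'-z\|\le\sigma e^{\epsilon L}). \tag{13}$$

Put $u=a(2\epsilon)$. On the event in (13), all but $ne^{-2\epsilon L}=o(s)$ coordinates satisfy $|\vartheta'_j-z_j|\le u$. We may therefore assume that at most $2s$ coordinates of $z$ exceed $u$ in magnitude.

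To be matched within $u$, an unrevealed component of original height $h$ must land on one of these coordinates. Given the preceding components, it is matched with probability at most
$$\frac{2s}{p-s}\cdot\frac{2u}{a(h)}\le Ce^{-(1+h-2\epsilon)L}.$$
A revealed component is matched with probability at most $4e^{-(H-2\epsilon)L}$. Sum over the at most $2^s$ choices of the $o(s)$ unmatched components. The supremum in (13) is then at most $e^{-sL(E-2\epsilon-o(1))}$, so (13) tends to zero. ∎

### 8.4. Proof of Theorem 3

Theorem 1 holds for every sequence of parameters with profile $\pi$, and hence for the random $\vartheta$. If $\tau^*<\tau_{\rm opt}$, any $\tau$ between them would contradict Theorem 2. For $\phi=1+h$ we have $\Lambda(H)=H$, so (5) equals (6). This proves the inequality and part 1.

Given a cascade, let $\pi$ put mass $k_j/K_J$ at $H_{j-1}$. Eqn. (2) gives
$$\sum_{j>l}k_j(1+H_{j-1})=(1-K_l)H_l.$$
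So the expression in (6) equals $1/K_J$ at every atom. It decreases from each atom up to the next and beyond the highest, and it equals 1 below the lowest. Thus
$$\tau_{\rm opt}(\pi)=1/K_J. \tag{14}$$

Suppose $\tau^*=\tau_{\rm opt}$ for all profiles with at most two atoms. Apply (14) to a cascade with one or two steps, and take $H=H_0$ in (5). This shows that its cost equals $\Lambda(H_0)$. Hence (12) vanishes for $j=1$, $\delta_1=H_0$ and every $0<x<H_0$. Therefore $\phi(h)/(1+h)$ is constant, which proves part 2.

For part 3, integration by parts turns (6) into
$$\tau_{\rm opt}=1+\sup_H\frac1H\Big(\Pi(H)-\int_0^H\Pi(h)\,dh\Big).$$
Gronwall's inequality gives $\Pi(H)\le(\tau_{\rm opt}-1)(e^H-1)$. In particular $\tau_{\rm opt}>1$, so we can write $\tau_{\rm opt}=1/(1-e^{-x})$ with $x>0$. By convexity,
$$\Pi(H)\le\min\Big(1,\frac{e^H-1}{e^x-1}\Big)\le\frac Hx.$$
Corollary 1 now gives $\tau^*(1,\pi)\le1+1/x$, which is the upper bound on the ratio.

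Conversely, take the profiles of cascades of height $x$ with mesh tending to zero. They have $\tau^*(1,\pi)\ge1+1/x$, and (14) gives $\tau_{\rm opt}\to1/(1-e^{-x})$. The maximum in the theorem is attained at the positive root of $e^x=1+x+x^2$, which is $x=1.793\ldots$ ∎

### 8.5. Proof of Theorem 4

Note that $\tau H^*/(1+H^*)=2$.

*Part 1.* Let $\Delta=\tilde\theta-\theta^*$, $D=\|\Delta\|/\sqrt s$ and $H=H^*+\epsilon$. Suppose $D\ge a(H)$. The AG property, subadditivity of $r$ and Jensen's inequality give
$$\frac{\|X\Delta\|^2}{4n}+\mathcal R(\Delta)\le2\mathcal R(\Delta_{\mathcal S})+o(sw)\le(2+o(1))s\,r(D).$$

Put $\rho=a(H)/D\le1$. For LSP, $u\dot r(u)/r(u)$ is decreasing, so $r(\rho u)/r(u)$ is non-decreasing. Also, $r(\rho u)\le r(\rho D)+\lambda^2\log(u/D)$ for $u>D$. Using the first fact for $u\le D$ and the second for $u>D$, we get
$$r(\rho u)\le\frac{r(\rho D)}{r(D)}\,r(u)+\frac{\lambda^2u^2}{D^2}\qquad(u\ge0).$$
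Summing over the components and using $\lambda^2=o(w)$ gives $\mathcal R(\rho\Delta)\le sw(2\phi(H)+o(1))$. Since $\rho^2r(D)\le r(\rho D)$, we also have $\|X\rho\Delta\|^2\le Cnsw$.

Apply Lemma 4 with true parameter zero and $\eta=H/M$. Its event depends only on $X$. With Corollary 1, it gives
$$\mathcal R(\rho\Delta)\ge sw\,\phi(H)\Big[\frac{\tau H}{1+H}-4\tau\eta-o(1)\Big].$$
For large $M$ the limit of the bracket exceeds 2, a contradiction.

*Part 2.* Take $\max(0,H^*-\epsilon)<H<H^*$. Apply Lemma 5 to $X$ and the one-step cascade of height $H$. For small $\zeta$ we have $t_1\le2s$, so $a(0)b=\theta^{(1)}-\theta^{(2)}$ with both vectors $s$-sparse. Moreover,
$$\|X(\theta^{(1)}-\theta^{(2)})\|\le\sigma\sqrt n,\qquad\|\theta^{(1)}-\theta^{(2)}\|\ge c\sigma e^{HL}.$$
The observation $y=X\theta^{(1)}$ comes from an admissible pair for each of the two parameters. Any estimate is at least half their distance from one of them.

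*Part 3.* Consider the cascade $H>H-1/(\tau-1)>0$, which has $k_1=1/\tau$. Its total mass exceeds that of the one-step cascade. Since $g<1$, Eqn. (11) shows that at $H=H^*$ its cost is below $2\phi(H^*)/\tau$. By continuity there are $H>H^*$ and a small $\zeta>0$ with
$$(1+\zeta)\tau\sum_jk_j\phi(H_{j-1})<2\phi(H).$$

Take $b$ from Lemma 5 with $G=X$. Its first block has at least $s$ entries. Let $\mathcal S$ consist of $s$ of them. Put $\theta^*=a(0)b_{\mathcal S}$, $\theta^0=-a(0)b_{\bar{\mathcal S}}$ and $\xi=0$, where both vectors are padded with zeros. The loss at $\theta^0$ is $o(sw)$, and so $\mathcal F(\theta^0)\le\mathcal R(\theta^*)-csw$. By Lemma 2, no global solution lies within $\sigma e^{hL}$ of $\theta^*$ for $h=(H+H^*)/2$. ∎
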